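\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}

\title{Saturated Bayesian designs for dose-response curves with common parameters: a short proof and a correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Trials which compare several dosing schedules of one drug lead to dose-response curves with shared parameters. Schorning and Konstantinou (2017) described the saturated Bayesian $D$-optimal designs for such curves. We give short, self-contained proofs. For a common location parameter their theorem holds for any number of groups. For common location and scale parameters one product formula replaces their comparison of four cases and covers the Emax, exponential and linear-in-log models together. It yields optimality, however spread out the prior, among the saturated designs which are nonsingular throughout a connected parameter space. We show that the statement is false without some such restriction, and that in the Emax model a moment condition on the prior can take its place.
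\end{abstract}

\section{Introduction}

A dose-finding trial often has to settle both how much of a drug should be given and how often. Each dosing schedule has its own dose-response curve, but the curves are related. They start from the same placebo response and may also approach the same maximal effect. A good allocation of patients to schedules and doses should exploit these shared parameters.

Locally $D$-optimal designs for a single Emax, exponential or linear-in-log curve were found by \citet{dette10}, and those for curves with shared parameters by \citet{feller}. Such designs rest on a guess of the unknown parameters. The Bayesian approach averages the criterion over a prior instead (see, for example, \citet{pronzato}, \citet{larntz} and the review by \citet{verdinelli}). \citet{kd} characterised Bayesian saturated designs, which have as many support points as there are parameters, for single curves with errors in the covariate. \citet{sk}, referred to below as SK, did so for curves with shared parameters. Their Theorem 3.2 treats a common location parameter. Their main result, Theorem 3.3, treats two Emax curves with common location and scale and selects one of four explicit designs. Their Theorems 3.4 and 3.5 state the analogues for the other two models, with the proofs omitted. We know of no later proof of these results.

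Our aim is a simpler derivation. SK appeal to the local theory of \citet{dette10}, optimise four families of designs and then compare the optima. We need only the convexity of a plane curve and the expansion of a determinant. The value of a candidate design turns out to be a product, in which one factor depends on the group receiving placebo and another on the group used to estimate the scale. The four cases are thus two independent choices, and the same argument serves all three models and any number of groups.

The statement itself needs care. SK assert optimality among all saturated designs. Their proof begins with their Lemma 3.1, which assumes a nonsingular information matrix at every parameter value. If this assumption is retained and the parameter space is connected, we obtain their classification in full. Read without any such restriction, however, \emph{their Theorems 3.3--3.5 are false}, so no proof of the literal statements can be given. The gap concerns designs with two doses in each group. SK observe that the two groups cannot both receive placebo and go on to assume that one of them does, whereas it may be better that neither does.

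The candidate designs are due to \citet{feller} and SK, and the rule of giving placebo to the group with the least variance is Lemma 3.2 of \citet{feller}. Our proof for a common location is the block decomposition which SK use for two groups, shortened and written for any number.

Section \ref{secind} collects what is needed about a single curve. Sections \ref{secloc} and \ref{secscale} deal with a common location and with a common location and scale, respectively. Section \ref{secex} contains the counterexamples and returns to the numerical example of SK. The proofs are in the appendix.

\section{Bayesian $D$-optimal designs for a single regression model}\label{secind}

\subsection{Models and criterion}

Let $\pi$ be a prior on the parameter space $\Theta\subset\mathbb{R}^m$, with expectation $\E$. An approximate design $\xi$ (see \citet{kiefer}) with information matrix $I(\xi,\boldsymbol\theta)$ is Bayesian $D$-optimal in a class of designs if it maximises $\E\log\det I(\xi,\boldsymbol\theta)$ over that class. This expectation is assumed to exist in $[-\infty,\infty)$. We work with the geometric mean
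\[
G(Y)=\exp\E\log|Y|,
\]
which is increasing in $|Y|$ and satisfies $G(YZ)=G(Y)G(Z)$.

Suppose that $\xi$ is saturated, with weights $w_1,\dots,w_m$, and that the errors are independent and normal with standard deviation $\tau_\nu$ at the $\nu$th point. Let $X$ be the square matrix whose rows are the gradients of the mean response with respect to $\boldsymbol\theta$ at the $m$ points. Then
\[
\det I(\xi,\boldsymbol\theta)=(\det X)^2\prod_{\nu=1}^m \frac{w_\nu}{\tau_\nu^{2}}.
\]
By the inequality of arithmetic and geometric means the best weights are $w_\nu=1/m$, a classical fact (see \citet{silvey}). From now on all designs are therefore equally weighted, and the support is chosen to maximise
\begin{equation}\label{value}
V(\xi)=\frac{G(\det X)}{\tau_1\cdots\tau_m}.
\end{equation}

The three models of interest have mean response $\theta_1+\theta_2x(d)$ at the dose $d\in[0,T]$, where $x$ depends on a further parameter $a>0$. Table \ref{models} lists $x$ and $g=-\partial x/\partial a$. The gradient is $(1,x,-\theta_2g)$. We replace it by $(1,x,g)$, which changes $V$ only by a constant factor.

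\begin{table}[ht]
\centering
\caption{\it The three dose-response models.}\label{models}
\vspace{0.2cm}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|lccc|}
\hline
 & $x(d)$ & $g(d)$ & $ag$ in terms of $x$\\
\hline
Emax & $d/(d+a)$ & $d/(d+a)^2$ & $x(1-x)$\\
Exponential & $e^{d/a}-1$ & $de^{d/a}/a^2$ & $(1+x)\log(1+x)$\\
Linear-in-log & $\log(1+d/a)$ & $d/\{a(d+a)\}$ & $1-e^{-x}$\\
\hline
\end{tabular}
\end{table}

Write $D(d_0,d_1,d_2)$ for the determinant with rows $(1,x(d_\nu),g(d_\nu))$. For $0\le s<t\le T$ define
\begin{align*}
\Delta(s,t)&=|D(0,s,t)|=|x(s)g(t)-x(t)g(s)|,\\
\gamma(s,t)&=g(t)-g(s)+\kappa\Delta(s,t),
\end{align*}
where $\kappa=1$ for the Emax model and $\kappa=0$ for the other two. In the Emax model these are
\begin{equation}\label{emax}
\Delta(s,t)=\frac{st\,(t-s)}{(s+a)^2(t+a)^2},\qquad
\gamma(s,t)=\frac{a^2(t-s)}{(s+a)^2(t+a)^2}.
\end{equation}
To keep the criterion finite we assume that $\log|\theta_2|$, $\log g(t)$ and $\log\Delta(s,t)$ are integrable for $0<s<t\le T$. This is automatic if $a$ and $|\theta_2|$ are bounded away from zero and infinity.

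\subsection{Saturated optimal designs}

The following lemma holds for each value of $a$ separately. Its first part is an elementary case of the Chebyshev system arguments which are standard in this field (see \citet{karlin}).

\begin{lemma}\label{shape}
In each of the three models the following hold.
\begin{enumerate}
\item[(i)] For $0\le d_0<d_1<d_2\le T$ the determinant $D(d_0,d_1,d_2)$ is nonzero and its sign depends only on the model. Moreover $|D(d_0,d_1,d_2)|\le\Delta(d_1,T)$, with equality only for $d_0=0$ and $d_2=T$.
\item[(ii)] For $0\le s<t\le T$ we have $0<\gamma(s,t)\le g(t)$, with equality only for $s=0$.
\end{enumerate}
\end{lemma}

The designs for these models are built from the solutions of two problems in one variable,
\begin{equation}\label{ab}
\alpha=\max_{0<d<T}G(\Delta(d,T)),\qquad \beta=\max_{0<d\le T}G(g(d)).
\end{equation}

\begin{theorem}\label{single}
The first maximum in \eqref{ab} is attained only at the unique root $\tilde d\in(0,T)$ of
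\begin{equation}\label{root}
\E\Big[\frac{\partial}{\partial d}\log\Delta(d,T)\Big]=0,
\end{equation}
and the Bayesian $D$-optimal saturated design for a single curve is supported at $0,\tilde d,T$. The second maximum is attained at a single point $d^*$. In the Emax model $d^*$ is the root of $\E[1/d-2/(d+a)]=0$ if there is one in $(0,T]$. In all other cases $d^*=T$.
\end{theorem}

For the Emax and linear-in-log models, \eqref{root} is equation (2.8) and (2.10) of SK, respectively. For the exponential model it is their (2.9) once a missing factor $1/a$ is restored to the integrand.

\section{Bayesian $D$-optimal designs for models with common parameters}

\subsection{General setting}

There are now $M\ge2$ groups. Group $i$ has dose range $[0,T_i]$, error variance $\sigma_i^2$ and $q$ parameters of its own, and $p$ parameters are shared, so that $m=p+qM$. A support point is a group together with a dose. If a saturated design has $m_i$ doses in group $i$, then \eqref{value} reads
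\[
V(\xi)=G(\det X)\prod_{i=1}^M\sigma_i^{-m_i}.
\]
Equal weighting means that group $i$ receives the share $m_i/m$ of the patients, divided evenly among its doses. The $q$ columns of $X$ belonging to a group vanish outside the rows of that group. Hence $\det X\equiv0$ unless $m_i\ge q$ for every $i$. A subscript $i$ will indicate that a quantity is computed in group $i$. The prior need not be a product measure.

\subsection{Models with a common location parameter}\label{secloc}

Let the mean response in group $i$ be $\theta_1+f_0(d,\boldsymbol\theta^{(i)})$, where $\boldsymbol\theta^{(i)}\in\mathbb{R}^q$ and $f_0$ is any function differentiable in $\boldsymbol\theta^{(i)}$. Denote its gradient by $\eta_i(d)$. The next result is Theorem 3.2 of SK.

\begin{theorem}\label{location}
Let $\sigma_1=\min_i\sigma_i$. Suppose, for each $i$, that $\eta_i(0)=0$ and that $0,d^{(i)}_1,\dots,d^{(i)}_q$ support a Bayesian $D$-optimal saturated design for the $i$th curve alone. Then the design with the doses $d^{(i)}_1,\dots,d^{(i)}_q$ in each group $i$, together with placebo in group $1$, is Bayesian $D$-optimal among all saturated designs.
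\end{theorem}

For the models of Table \ref{models} with separate scale parameters, Theorem \ref{single} shows that the doses in group $i$ are $\tilde d_i$ and $T_i$. This gives Corollary 3.1 of SK.

\subsection{Models with common location and scale parameters}\label{secscale}

Now let the mean response in group $i$ be $\theta_1+\theta_2x_i(d)$, where all groups follow the same model of Table \ref{models}, with parameters $a_1,\dots,a_M$. Thus $m=M+2$. The row of $X$ for the dose $d$ in group $i$ is
\[
(1,\ x_i(d),\ 0,\dots,0,\ g_i(d),\ 0,\dots,0),
\]
with $g_i(d)$ in column $i+2$. For any groups $j$ and $k$, possibly equal, let $\xi^{jk}$ be the design which uses placebo in group $j$, the doses $\tilde d_k$ and $T_k$ in group $k$, and the dose $d_i^*$ in every group $i\ne k$. We call a saturated design \emph{sign-constant} if $\det X$ does not take both positive and negative values on $\Theta$.

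\begin{theorem}\label{main}
In each of the three models,
\begin{equation}\label{product}
V(\xi^{jk})=\frac1{\sigma_j}\cdot\frac{\alpha_k}{\beta_k\sigma_k}\cdot\prod_{i=1}^M\frac{\beta_i}{\sigma_i}.
\end{equation}
The Bayesian $D$-optimal sign-constant designs are exactly the $\xi^{jk}$ for which $j$ minimises $\sigma_j$ and $k$ maximises $\alpha_k/(\beta_k\sigma_k)$. In particular, these designs are optimal
\begin{enumerate}
\item[(a)] among the saturated designs which are nonsingular throughout $\Theta$, if $\Theta$ is connected;
\item[(b)] among the saturated designs which include placebo, for any $\Theta$.
\end{enumerate}
\end{theorem}

If $\Theta$ is a single point, every saturated design is sign-constant. Thus the theorem also solves the local problem considered in Theorems 4.6--4.8 of \citet{feller}. In the Emax model the restriction on the designs can be dropped as long as the ratios $a_k/a_l$ are not too uncertain.

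\begin{theorem}\label{moment}
In the Emax model, suppose that each ratio $R=a_k/a_l$, $k\ne l$, satisfies
\begin{equation}\label{cond}
\E[R^4]\,\E[R^{-4}]\le4\,\E[R^2]\,\E[R^{-2}]<\infty.
\end{equation}
Then the optimal designs of Theorem \ref{main} are Bayesian $D$-optimal among all saturated designs.
\end{theorem}

For instance, \eqref{cond} holds if $c\le R\le2c$ for a constant $c>0$, because then $R^4\le4c^2R^2$ and $R^{-4}\le c^{-2}R^{-2}$. Writing out the two choices for $M=2$ gives the four cases of SK.

\begin{corollary}\label{four}
Let $M=2$, $r=\sigma_1^2/\sigma_2^2$ and $u=2\log(\alpha_1/\beta_1)-2\log(\alpha_2/\beta_2)$. The optimal designs of Theorems \ref{main} and \ref{moment} are as follows.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|ccccc|}
\hline
Condition & Design & Group 1 & Group 2 & Name in SK\\
\hline
$\log r\le\min(0,u)$ & $\xi^{11}$ & $0,\tilde d_1,T_1$ & $d_2^*$ & $\xi^{a,*}$\\
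$u\le\log r\le0$ & $\xi^{12}$ & $0,d_1^*$ & $\tilde d_2,T_2$ & $\xi^{b_1,*}$\\
$0\le\log r\le u$ & $\xi^{21}$ & $\tilde d_1,T_1$ & $0,d_2^*$ & $\xi^{b_2,*}$\\
$\log r\ge\max(0,u)$ & $\xi^{22}$ & $d_1^*$ & $0,\tilde d_2,T_2$ & $\xi^{c,*}$\\
\hline
\end{tabular}
\end{center}
\end{corollary}

In the Emax model \eqref{emax} gives
\[
\log\frac{\alpha_i}{\beta_i}=\log\frac{\tilde d_iT_i(T_i-\tilde d_i)}{d_i^*}
+2\,\E\log\frac{d_i^*+a_i}{(\tilde d_i+a_i)(T_i+a_i)},
\]
so $u$ is the threshold in Theorem 3.3 of SK. In the linear-in-log model it is the threshold in their Theorem 3.5. In the exponential model it is the one in their Theorem 3.4, after a repeated factor $2$ is removed and $\theta_2^{(1)}$ is read as $\theta_2^{(i)}$.

\section{Examples}\label{secex}

We first show that Theorem 3.3 of SK fails as literally stated. Take two Emax curves with $\sigma_1=\sigma_2=1$ and $T_1=T_2=4$. Fix $(\theta_1,\theta_2)=(0,1)$, and let $a_1$ and $a_2$ be independent and uniform on $\{1,9\}$. Then
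\[
G\big((d+a_i)^2\big)=\psi(d):=(d+1)(d+9).
\]
The equation for $d_i^*$ has the root $3$, which lies in the dose range as SK require, and $\beta_i=3/\psi(3)=1/16$. Since $\psi(d)-6d(4-d)=7(d-1)^2+2>0$, each of the four candidates has the value
\[
V(\xi^{jk})=\frac1{16}\cdot\frac4{65}\max_{0<d<4}\frac{d(4-d)}{\psi(d)}<\frac1{1560}.
\]
Now let $\xi$ use the doses $1/5$ and $4$ in the first group and the doses $1$ and $4$ in the second. By \eqref{emax} and the expansion \eqref{laplace} below,
\[
|\det X|=\frac{\frac{19}5\cdot3\cdot\frac45\,|a_2^2-5a_1^2|}{(\frac15+a_1)^2(4+a_1)^2(1+a_2)^2(4+a_2)^2}.
\]
The four values of $|a_2^2-5a_1^2|$ are $4$, $76$, $404$ and $324$, and their product $39\,792\,384$ exceeds $79^4$. Hence
\[
V(\xi)>\frac{\frac{228}{25}\cdot79}{\frac{276}{25}\cdot65\cdot20\cdot65}=\frac{1501}{1\,943\,500}>\frac1{1300}.
\]
So a design without placebo beats all four candidates. It is nonsingular at all four points of the prior, and the same prior can also be regarded as a prior on the connected set $[1,9]^2$. Neither assumption in Theorem \ref{main}(a) can therefore be omitted.

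The other two models behave in the same way.

\begin{proposition}\label{others}
Consider two exponential or two linear-in-log curves with $\sigma_i=T_i=1$, and let $a_1,a_2$ be independent and uniform on $\{1,K\}$. There is a saturated design $\xi$ such that $V(\xi)/\max_{j,k}V(\xi^{jk})\to\infty$ as $K\to\infty$.
\end{proposition}

By Theorem \ref{main}(b), for large $K$ no design which includes placebo is optimal among all saturated designs. This contradicts Theorems 3.4 and 3.5 of SK. It is known that diffuse priors call for additional support points (see \citet{braess}). Here they change the form of the optimum even when the number of points is fixed.

Finally, the numerical example of SK has two Emax curves with $a_1$ and $a_2$ independent and uniform on $\{0.2,0.275,0.35,0.425,0.5\}$ and $\{0.6,0.675,0.75,0.825,0.9\}$. For this prior
\[
\frac{\E[R^4]\,\E[R^{-4}]}{\E[R^2]\,\E[R^{-2}]}
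=\prod_{i=1}^2\frac{\E[a_i^4]\,\E[a_i^{-4}]}{\E[a_i^2]\,\E[a_i^{-2}]}<2.87\cdot1.27<4.
\]
Theorem \ref{moment} applies, so the conclusion of their Theorem 3.3 is correct in that example without any restriction on the saturated designs.

\appendix
\section{Appendix}

\begin{proof}[\textbf{Proof of Lemma \ref{shape}}]
(i) The function $x$ is strictly increasing in $d$. By the last column of Table \ref{models}, $g$ is a strictly convex function of $x$ in the exponential model and a strictly concave one in the other two. Let $S(s,t)=\{g(t)-g(s)\}/\{x(t)-x(s)\}$ be the slope of a chord. Then
\[
D(d_0,d_1,d_2)=\{x(d_1)-x(d_0)\}\,\{x(d_2)-x(d_1)\}\,\{S(d_1,d_2)-S(d_0,d_1)\}.
\]
The last factor is positive in the convex case and negative in the concave case. Lowering $d_0$ or raising $d_2$ increases its modulus and also increases one of the first two factors.

(ii) For the Emax model this is read off from \eqref{emax}. In the other two models $g$ is strictly increasing and $g(0)=0$.
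\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{single}}]
By Lemma \ref{shape}(i), the optimal support consists of $0$, $T$ and a maximiser of $\E\ell(d)$, where $\ell(d)=\log\Delta(d,T)$. It remains to identify the maximisers in \eqref{ab}.

In the exponential model
\[
\Delta(d,T)=a^{-2}e^{d/a}\big\{Te^{T/a}(1-e^{-d/a})-d(e^{T/a}-1)\big\},
\]
so $\ell$ is strictly concave in $z=d$. In the other two models put $z=\log d$ and $\rho=x/g$, so that $\Delta(d,T)=g(d)g(T)\{\rho(T)-\rho(d)\}$. Here $\log g$ is strictly concave in $z$. The function $\rho$ is convex in $z$, because $\partial\rho/\partial z$ equals $d$ or $a\{1-(a/d)\log(1+d/a)\}$, and both are increasing. So $\ell$ is again strictly concave in $z$.

As $\ell\to-\infty$ at both ends of the range, $\partial\ell/\partial z$ decreases strictly from positive to negative values. It lies between integrable difference quotients, so we may differentiate under $\E$. By monotone convergence $\E[\partial\ell/\partial z]$ also decreases strictly from positive to negative values. Thus $\E\ell$ has exactly one stationary point, its maximum.

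Finally, $g$ is strictly increasing except in the Emax model, where $\partial\,\E\log g/\partial z=1-2\E[d/(d+a)]$ decreases strictly from $1$. This gives $d^*$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{location}}]
In this proof $D_i(d_0,\dots,d_q)$ is the determinant with rows $(1,\eta_i(d_\nu)^T)$, and $C_i$ is the maximum of $G(D_i)$ over the doses. Since $m=1+qM$, we need only consider designs with $q+1$ doses in one group $k$ and $q$ doses in each of the others. Expanding $\det X$ along the columns of a group $i\ne k$, with doses $d_1,\dots,d_q$, splits off the factor
\[
\det\big(\eta_i(d_1),\dots,\eta_i(d_q)\big)=D_i(0,d_1,\dots,d_q).
\]
What remains after all these expansions is $\pm D_k$. Therefore
\[
V(\xi)\le\frac1{\sigma_k}\prod_{i=1}^M\frac{C_i}{\sigma_i^{q}}\le\frac1{\sigma_1}\prod_{i=1}^M\frac{C_i}{\sigma_i^{q}},
\]
and the stated design attains this bound.
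\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{main}}]
A placebo row of $X$ is $(1,0,\dots,0)$, whatever its group. So $\xi^{jk}$ has $|\det X|=\Delta_k(\tilde d_k,T_k)\prod_{i\ne k}g_i(d_i^*)>0$, which gives \eqref{product}. The stated $j$ and $k$ are those which maximise this product. We show that any other sign-constant design is strictly worse than some $\xi^{jk}$.

Let $\xi$ be saturated with $\det X\not\equiv0$, so that no group is empty. A group $i$ with a single dose $d$ splits off from $\det X$ the factor $g_i(d)>0$, and $G(g_i(d))\le\beta_i$. Let $Y$ be the determinant which remains when all such groups are removed. Since $m=M+2$, there are two possibilities.

If one group $k$ has three doses, then $Y=D_k$. Lemma \ref{shape}(i) gives $G(Y)\le\alpha_k$, and hence $V(\xi)\le V(\xi^{kk})$.

Otherwise two groups $k$ and $l$ have two doses each, $s_k<t_k$ and $s_l<t_l$. Expand $Y$ along the two rows of group $k$. As the sign in Lemma \ref{shape}(i) is the same for both groups, we obtain, with a fixed sign on the left,
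\begin{equation}\label{laplace}
\begin{split}
\pm Y&=\Delta_k\{g_l(t_l)-g_l(s_l)\}-\Delta_l\{g_k(t_k)-g_k(s_k)\}\\
&=\Delta_k\gamma_l-\Delta_l\gamma_k .
\end{split}
\end{equation}
Here $\Delta_i$ and $\gamma_i$ are evaluated at $(s_i,t_i)$, and the terms $\kappa\Delta_k\Delta_l$ cancel. Both products in the last line are nonnegative. If $\xi$ is sign-constant, we can label the two groups so that $\Delta_k\gamma_l\ge\Delta_l\gamma_k$ throughout $\Theta$. Then $|Y|\le\Delta_k\gamma_l$, and so
\begin{equation}\label{key}
G(Y)\le G(\Delta_k)\,G(\gamma_l).
\end{equation}
By Lemma \ref{shape} the right-hand side is at most $\alpha_k\beta_l$, and hence $V(\xi)\le V(\xi^{lk})$.

By the equality cases of Lemma \ref{shape} and the uniqueness in Theorem \ref{single}, equality in these two bounds forces $\xi=\xi^{kk}$ and $\xi=\xi^{lk}$, respectively.

The designs in (a) are sign-constant by continuity. Those in (b), which include every $\xi^{jk}$, are sign-constant because $D_k$ has a fixed sign and because a placebo dose makes $\Delta_k$ or $\Delta_l$ vanish identically in \eqref{laplace}.
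\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{moment}}]
Sign-constancy was used only to obtain \eqref{key}. It therefore suffices to prove \eqref{key}, for one of the two labellings, when $s_k,s_l>0$. By \eqref{emax},
\[
Z:=\frac{\Delta_l\gamma_k}{\Delta_k\gamma_l}=\frac{s_lt_l}{s_kt_k}\Big(\frac{a_k}{a_l}\Big)^2 .
\]
Condition \eqref{cond} says that $\E[Z^2]\,\E[Z^{-2}]\le2\E[Z]\cdot2\E[Z^{-1}]$. Exchanging $k$ and $l$ inverts $Z$, so we may assume that $\E[Z^2]\le2\E[Z]$. Jensen's inequality then gives $G(1-Z)^2\le\E[(1-Z)^2]\le1$. Since $\pm Y=\Delta_k\gamma_l(1-Z)$, this proves \eqref{key}.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{others}}]
At $a=K$ we have $x(d)=d/K+cd^2/K^2+O(K^{-3})$ and $g(d)=d/K^2+2cd^2/K^3+O(K^{-4})$ with $c=\pm1/2$, uniformly in $d\in[0,1]$. Hence, at $a=K$,
\[
\Delta(s,t)=\frac{st(t-s)}{2K^4}+O(K^{-5}),\qquad \gamma(s,t)=\frac{t-s}{K^2}+O(K^{-3}).
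\]
It follows that $\alpha_i=O(K^{-2})$, $\beta_i=O(K^{-1})$ and $V(\xi^{jk})=O(K^{-3})$.

Let $\xi$ use the doses $s,1$ in the first group and $1/2,1$ in the second. At $a_1=a_2=1$ the expression \eqref{laplace} is nonzero for $s=0$, so we can fix $s\in(0,1/2)$ for which it is still nonzero. At $(a_1,a_2)=(1,K)$ and $(K,1)$ it has exact order $K^{-2}$. At $(K,K)$ its modulus is $\frac14(1-s)(\frac12-s)K^{-6}+O(K^{-7})$. Thus $V(\xi)$ has exact order $(K^{-2}K^{-2}K^{-6})^{1/4}=K^{-5/2}$.
\end{proof}

\end{document}
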